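# The Price of Contraction in Transformer-Actor-Critic Model Predictive Control: A Margin-Credit Approach

Claude

*Autonomous unpublished manuscript*

**Abstract.** Contraction certificates for learned controllers usually restrict the sensitivity of the network, at a cost in performance. We study how much of this cost is unavoidable, for globally Lipschitz nonlinear plants with noisy output measurements that admit one globally contracting controller. First, we construct a layer that accepts any bounded actor reading tokenized measurements, such as a Transformer with arbitrary weights. It returns a periodic finite-context policy whose closed loop is exponentially incrementally input-to-state stable (δISS) for all disturbances. Second, for bounded Lipschitz costs and bounded i.i.d. noise with densities of bounded variation, these policies approach the best long-run cost of all bounded policies. Third, relative to a token actor with regular margins and bounded bias, imposing incremental gain $\gamma$ costs at most $\gamma^{-1/2+o(1)}$. Two examples show that the exponent $1/2$ is optimal and that no fixed context length suffices. Hard constraints are not treated.

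## 1 Introduction

A learned controller should perform well, and its trajectories should forget perturbations. These goals conflict. A good policy for a non-convex task commits to decisions, so a small measurement error can have a large and lasting effect. Contraction requires such effects to fade under every disturbance sequence.

Actor-Critic Model Predictive Control (MPC) lets a network choose the cost of an MPC layer (Romero et al., 2024). Marino et al. (2026) use a Transformer as the actor and derive a small-gain condition for contraction up to an additive residual. Their condition limits the Lipschitz constant of the network, and they report a loss of agility. They leave this trade-off and output feedback for future work. Shima et al. (2026) certify contraction of linear MPC with regularized costs through matrix inequalities. These conditions are sufficient, so they do not tell us whether the loss comes from the certificate or from contraction itself.

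Nonlinear Youla parameterizations avoid small-gain restrictions. Furieri et al. (2024) obtain non-incremental $\ell_p$ stability in this way. The closest work, by Barbara et al. (2025), obtains contracting and Lipschitz closed loops for nonlinear dynamics or for partial observation. It also shows that this guarantee can fail under disturbances when both are present. Separately, finite measurement windows are near-optimal under filter stability (Kara and Yüksel, 2022) and are used in Transformer output feedback (AL-Sunni et al., 2026). To our knowledge, none of these results compares the best contracting policy with the best policy.

This paper makes that comparison for nonlinear, partially observed plants with a globally contracting baseline controller.

1. We obtain exact closed-loop contraction with no condition on the weights of a bounded token actor (Theorem 1).
2. For Lipschitz costs and regular noise, the price of contraction in long-run cost tends to zero as gain and context grow (Theorem 2).
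3. Relative to token actors with regular margins and bounded bias, the worst-case price of gain $\gamma$ is $\gamma^{-1/2+o(1)}$. Growing context can be necessary even when the optimal policy is memoryless (Theorems 3 and 4).

Several ideas are borrowed. That a continuous device must sometimes hesitate between discrete choices is Buridan's principle (Lamport, 2012). Waiting for a stable plant to absorb the sensitivity of a policy underlies action chunking (Zhang et al., 2025). Our recursive schedule is modeled on reversible pebbling (Bennett, 1989). We also use periodic compensation (Khargonekar et al., 1985), dithered quantization (Schuchman, 1964), and a total-variation comparison of trajectories in the spirit of Block et al. (2023).

## 2 Preliminaries and Problem Formulation

The plant is
$$x_{k+1}=\Phi(x_k,u_k)+d_k,\qquad y_k=H(x_k)+n_k, \tag{1}$$
where $\Phi$ and $H$ are globally Lipschitz and vanish at the origin. We write $w_k=(d_k,n_k)$. The prefix $\delta$ denotes a difference between two trajectories, $|\cdot|$ is the Euclidean norm, and $\|z\|_{p,\lambda}$ is the $\ell_p$ norm of $(\lambda^k|z_k|)_{k\ge0}$.

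A *policy* is a sequence of Borel maps $u_k=\pi_k(y_0,\dots,y_k)$. It has *context* $L$ if each $\pi_k$ depends only on $y_{k-L},\dots,y_k$.

**Definition 1.** A policy is *contracting with gain $\gamma$* if each $\pi_k$ is Lipschitz and there is $\lambda_0>1$ such that
$$\|\delta x\|_{p,\lambda}+\|\delta u\|_{p,\lambda}\le\gamma\big(|\delta x_0|+\|\delta w\|_{p,\lambda}\big) \tag{2}$$
for all $p\in[1,\infty]$, all $\lambda\in[1,\lambda_0]$, and all pairs of initial states and disturbance sequences.

Taking $\lambda=1$ bounds every incremental $\ell_p$ gain. Taking $p=\infty$ and using causality gives exponential δISS with no residual:
$$|\delta x_k|\le\gamma\Big(\lambda_0^{-k}|\delta x_0|+\max_{j\le k}\lambda_0^{j-k}|\delta w_j|\Big).$$

**Assumption 1 (Baseline).** There is a finite-dimensional controller
$$\zeta_{k+1}=g(\zeta_k,y_k+v^y_k),\qquad u_k=\kappa(\zeta_k,y_k+v^y_k)+v^u_k, \tag{3}$$
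with $g,\kappa$ globally Lipschitz and zero at the origin, and there are $C_0\ge1$ and $\rho\in(0,1)$, with the following property. Any two solutions $\xi=(x,\zeta)$ of (1) and (3) with the same offsets $v=(v^u,v^y)$ and the same $w$ satisfy $|\delta\xi_k|\le C_0\rho^{2k}|\delta\xi_0|$.

Thus some controller achieves contraction under arbitrary actuator and sensor errors. It may perform badly and may itself be unstable. Every stabilizable and detectable linear plant has such a controller.

Stability is required for all disturbances, whereas performance is measured under random ones.

**Assumption 2 (Noise).** The sequences $(d_k)$ and $(n_k)$ are i.i.d. and mutually independent, with $|w_k|\le\bar w$. Each has a density $\varphi$ satisfying $\int|\varphi(z+a)-\varphi(z)|\,dz\le C_\varphi|a|$ for all $a$.

Uniform noise on a box qualifies. For a Borel stage cost $c_k=c(x_k,y_k,u_k)\in[0,1]$, define
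$$J_T(\pi)=\sup_{|x_0|\le r_0}\frac1T\,\mathbb E\sum_{k<T}c_k,\qquad J(\pi)=\limsup_{T\to\infty}J_T(\pi).$$
Here $r_0$ is any fixed radius at least as large as the constant $r_*$ of Lemma 1. A policy is *bounded* if there is $B$ such that $|x_k|,|u_k|\le B$ almost surely, for all $k$ and all $|x_0|\le r_0$.

Every policy can be run through the MPC layer of Marino et al. (2026). Without inequality constraints, that layer minimizes
$$\sum_i\big(\omega_{i|k}^\top Q_{i|k}\omega_{i|k}+P_{i|k}^\top\omega_{i|k}\big)$$
over model trajectories $\omega_{i|k}=(x_{i|k},u_{i|k})$ that start at a state estimate. Let $\omega^d$ be the model trajectory with inputs $(u_k,0,\dots,0)$. For $Q_{i|k}=I$ and $P_{i|k}=-2\omega^d_i$, the unique minimizer is $\omega^d$, and the layer applies $u_k$. We may therefore work directly with policies.

Section 3 treats the baseline loop and Section 4 the actor. Section 5 interconnects them, and Section 6 gives lower bounds. All proofs are in the Appendix.

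## 3 Contraction of the Baseline Loop

To obtain a finite context, we start from $\zeta_0=0$ and *clear* the baseline, setting $\zeta_k=0$, at all times $k\equiv R\pmod N$. The integers $N>R\ge1$ are chosen later.

**Lemma 1.** *Under Assumption 1 there is $C_1$, independent of $N$ and $R$, such that*
$$|\delta\xi_k|\le C_1\Big(\rho^{k-s}|\delta\xi_s|+\sum_{j=s}^{k-1}\rho^{k-j}\big(|\delta v_j|+|\delta w_j|\big)\Big),\qquad k\ge s. \tag{4}$$
*This holds without clearing, and also with clearing if $C_0\rho^N\le1$.*

*Put $r_*=1+C_1\bar w/(1-\rho)$. Suppose that $r_0\ge r_*$, $|\xi_0|\le r_0$, $|w_j|\le\bar w$, $|v_j|\le\bar v$ and*
$$C_1\rho^R\big(r_0+\bar v/(1-\rho)\big)\le1. \tag{5}$$
*Then $|\xi_k|\le r_0$ whenever $v$ has vanished during the $R$ steps before $k$.*

## 4 Incremental Stability of the Credit Layer

The actor observes $o_k=(y_k,\zeta_k)$. A *token actor* consists of Borel tokenizers $\tau_0,\tau_1,\dots$ with countable range, and an arbitrary map $a$ from token strings to the ball $\{|v|\le\bar v\}$. Run on its own, without clearing, it applies
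$$v_k=a\big(\tau_0(o_0),\dots,\tau_k(o_k)\big). \tag{6}$$
A Transformer with arbitrary weights, quantized inputs and a bounded output is an example. The *margin* $\mu_i(o)$ is the distance from $o$ to the set where $\tau_i$ takes a different value.

The idea is to let each token influence the plant only for a time limited by its margin. The layer stores a string $m$ and a *credit* $b\ge0$. It has a parameter $G\ge2$ and two operations.

**Step.** At each sampling time, the layer does the following.

1. *Read.* If $m$ has fewer than $R$ symbols, append a blank. Otherwise, with $i$ the number of tokens in $m$, append $\tau_i(o_k)$ and set $b\leftarrow\min\{b,G\mu_i(o_k)\}$.
2. *Act.* Apply $v_k=\min\{b,1\}\,a(m)$. Blanks are ignored, and $a(m)=0$ if $m$ has no tokens.
3. *Pay.* Set $b\leftarrow(b-2)_+$.

**Gate of size $S$.** If $b\ge S$, set $b\leftarrow b-S$. Otherwise *restart*: empty $m$ and set $b\leftarrow S-b$. A gate takes no time.

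The gate refills an exhausted credit without creating a discontinuity. Its two branches meet at zero credit, where the string has no effect.

The operations follow a fixed schedule. Choose integers $K\ge2$ and $\ell\ge1$, and put $S_j=(2K)^j$.

- A *level-0 block* is one step.
- A *level-$j$ block* is a gate of size $S_j$ followed by $K$ blocks of level $j-1$.

The layer starts with $b=0$ and repeats the level-$\ell$ block. Each repetition is a *period* of $N=K^\ell$ steps.

A read that strictly lowers the credit is a *cut*. A level-$j$ block is *funded* if it is entered with $b\ge2S_j$, and *unfunded* otherwise. Every restart occurs at the gate of an unfunded block.

**Lemma 2 (Few interruptions).** *The credit never exceeds $2^\ell N$ and is zero at the end of each period. A period with $\chi$ cuts has at most $1+2K\ell\chi$ unfunded blocks. Until the first cut of a period, its only restart is the initial one, and every step acts with $b\ge2$.*

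**Lemma 3 (Isolated sensitivity).** *Let two copies of the layer read the sequences $o$ and $o'$.*

*(i) We have $|\delta v_k|\le\bar vG\max_s|\delta o_s|$, where $s\le k$ ranges over the current period.*

*(ii) Suppose that $G|\delta o_s|<1$ for all $s\le T$. Let $t_1<t_2<\cdots$ be the times up to $T$ at which $\delta v\ne0$, and put $t_0=-\infty$. Then there are times $s_i$ with*
$$t_{i-1}+R<s_i\le t_i,\qquad t_i-s_i<N,\qquad|\delta v_{t_i}|\le\bar vG\,|\delta o_{s_i}|.$$

Part (ii) takes the place of a small-gain condition on the network. The layer may amplify a perturbation by a factor of order $G$, but it then ignores the plant for $R$ steps.

## 5 Interconnected Closed-Loop Stability and Performance

The *credit policy* consists of the token actor, the credit layer and the periodically cleared baseline.

**Theorem 1 (Contraction for every token actor).** *Under Assumption 1, fix $\bar v$. There is $C_3\ge1$ such that the following holds for every sufficiently large constant $C_2$. Let $G\ge2$, $R=\lceil C_2\ln G\rceil$ and $N=K^\ell>R$. For every token actor bounded by $\bar v$, the credit policy has context $N$ and is contracting with gain $C_3G$ and $\lambda_0=2^{1/N}$. It is $N$-periodic from time $R$ on.*

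The constants do not depend on the tokenizers or on the map $a$. The certificate therefore holds at every stage of training.

**Theorem 2 (The price of contraction vanishes).** *Let Assumptions 1 and 2 hold, and let $c$ be Lipschitz. For every bounded policy $\pi$ there is $C$ with the following property. For all large $M$, some credit policy $\pi'$ has context $2M$, is contracting with gain $CM^5$, and satisfies*
$$J(\pi')\le J_M(\pi)+C\,\frac{\ln M}{M}.$$
*Consequently,*
$$\inf\{J(\pi):\pi\text{ bounded}\}=\inf\{J(\pi):\pi\text{ bounded, contracting, of finite context}\}.$$

The competitor $\pi$ may be discontinuous and have unlimited memory. Its closed loop may be multistable or chaotic. No filter stability is assumed.

For a given token actor we obtain a rate under two further conditions.

**Assumption 3 (Regular margins and bounded bias).** There are $\beta,J_a,D\ge0$ such that:

- $\mathbb P\big(\mu_i(z+n_0,\zeta)<t\big)\le\beta t$ for all $i,z,\zeta$ and all $t>0$.
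- Under (6), $\mathbb E\sum_{k<\theta}(c_k-J_a)\le D$ for every $|\xi_0|\le r_0$ and every bounded stopping time $\theta$. Here $\{\theta\le k\}$ is determined by $w_0,\dots,w_{k-1}$.

The first condition holds for a fixed grid in $y$. The second follows by optional stopping from any bounded critic $V_k$, a function of the past, that satisfies $\mathbb E[c_k+V_{k+1}\mid\text{past}]\le J_a+V_k$.

**Theorem 3 (The price of a given gain).** *Under Assumptions 1–3, for every sufficiently large $\gamma$ the actor has a credit policy $\pi'$ that has context at most $\sqrt\gamma$, is contracting with gain $\gamma$, and satisfies*
$$J(\pi')\le J_a+C(1+\beta)(1+D)\,\frac{e^{2\sqrt{\ln\gamma}}}{\sqrt\gamma}.$$
*The cost may be any Borel function with values in $[0,1]$. The constant $C$ depends only on the plant, the baseline, $\bar v$ and $r_0$.*

## 6 Lower Bounds

We use two plants with state $x=(x^1,x^2)\in\mathbb R^2$, scalar input and measurement $y=x+n$. Superscripts denote coordinates, $\operatorname{sat}$ is saturation at $\pm1$, and $\operatorname{sgn}0=1$.

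**Parity register.** The noises $d_k$ and $n_k$ are uniform on $[-\frac14,\frac14]^2$, and
$$\Phi(x,u)=(0,u),\qquad c=\mathbf 1\big\{|u-\operatorname{sgn}y^1\operatorname{sgn}y^2|>\tfrac14\big\}.$$

**Gated relay.** The noise $d_k$ is uniform on $[-1,1]^2$, $n_k$ is uniform on $[-5,5]^2$, and
$$\Phi(x,u)=\big(0,\tfrac12x^2+\operatorname{sat}(x^1)\operatorname{sat}(u)\big),\qquad c=\min\{1,|y^2|\}\,\min\{1,|u-\tfrac12\operatorname{sgn}y^2|\}.$$

Both plants satisfy Assumptions 1 and 2 with the zero baseline. In both, a memoryless actor reading the quadrant of $y$ has zero cost and satisfies Assumption 3 with $J_a=D=0$.

**Theorem 4.**

*(a) For the parity register, every contracting policy with gain $\gamma\ge1$ has $J\ge1/(30\sqrt\gamma)$, whatever its memory.*

*(b) For the gated relay and every $L\ge0$, there is $\epsilon_L>0$ such that every contracting policy with context $L$ has $J\ge\epsilon_L$, whatever its gain and its dependence on time.*

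Part (a) shows that the exponent in Theorem 3 is optimal. Part (b) gives a reason for history-aware actors that is separate from filtering: history can be needed to make a near-optimal policy contracting.

## 7 Conclusion

Under the stated assumptions, contraction does not raise the infimum of the long-run cost, even with nonlinear dynamics and noisy output feedback. A finite incremental gain does have a price. Relative to token actors satisfying Assumption 3, its worst-case order is $\gamma^{-1/2+o(1)}$.

The policies use a periodic clock, and their certified contraction rate slows as the context grows. Assumption 1 is global, so it does not cover plants that can be made contracting only locally. A hard constraint respected by the actor may be violated during an interruption. Theorem 2 is an existence result, and we do not claim that its exponent 5 is optimal. Removing the clock and the subpolynomial factor in Theorem 3 remain open.

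## Appendix

| Symbol | Meaning |
|---|---|
| $\xi=(x,\zeta)$ | Joint state of plant and baseline |
| $o=(y,\zeta)$, $v=(v^u,v^y)$ | Input and output of the credit layer |
| $m$, $b$ | Stored string and credit |
| $G$, $R$ | Credit per unit of margin, and waiting time |
| $N=K^\ell$, $S_j=(2K)^j$ | Period and gate sizes |
| $C$ | A constant independent of $G,K,\ell,M,T,p,\lambda$, which may change between lines |

### A.1 Proof of Theorem 1

Put $q=\sqrt\rho$. Since $N>C_2\ln2$, a large $C_2$ gives $C_0\rho^N\le1$ and $2^{1/N}\rho\le q$.

*Context.* By Lemma 2, each period begins with a restart. During its first $R$ steps no observation is read and $v=0$. At every clearing time the layer is therefore in the same state, and $\zeta=0$. So for $k\ge R$, the input $u_k$ depends only on $k\bmod N$ and on the measurements since the last clearing. Lemma 3(i) and induction in (3) show that each $\pi_k$ is Lipschitz.

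*Reduction to nearby data.* Fix $T$ and truncate all norms at time $T$. The map from the data $(x_0,w_0,\dots,w_T)$ to $(o_0,\dots,o_T)$ is globally Lipschitz with some finite constant. Split the segment between two sets of data into pieces so short that the endpoints of each piece satisfy $G|\delta o_s|<1$ for all $s\le T$. The right side of (2) is additive over these pieces, and the left side is subadditive. It suffices to prove (2) for one piece, where Lemma 3(ii) applies.

*The estimate.* Let $1\le\lambda\le2^{1/N}$ and $e_i=\lambda^{t_i}|\delta v_{t_i}|$. Since $|\delta o_s|\le C(|\delta\xi_s|+|\delta w_s|)$, inequality (4) gives
$$\lambda^s|\delta o_s|\le\alpha_s+C\sum_{l:\,t_l<s}q^{s-t_l}e_l,\qquad \alpha_s=C\Big(q^s|\delta x_0|+\sum_{j\le s}q^{s-j}\lambda^j|\delta w_j|\Big).$$
By Young's inequality, $\|\alpha\|_p\le C(|\delta x_0|+\|\delta w\|_{p,\lambda})$.

Lemma 3(ii) gives $\lambda^{t_i-s_i}\le2$. It also shows that $t_l<s_i$ exactly when $l<i$, and that $s_i-t_l\ge(i-l)R$ in that case. Hence
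$$e_i\le2\bar vG\Big(\alpha_{s_i}+C\sum_{l<i}q^{(i-l)R}e_l\Big).$$
The $s_i$ are distinct, so
$$\|e\|_p\le2\bar vG\|\alpha\|_p+2C\bar vG\,\frac{q^R}{1-q^R}\,\|e\|_p.$$
For large $C_2$, the last coefficient is at most $1/2$ for all $G\ge2$. Therefore
$$\|\delta v\|_{p,\lambda}=\|e\|_p\le4\bar vG\|\alpha\|_p.$$
Substitute this into (4), apply Young's inequality, and use that $u_k$ is Lipschitz in $(\xi_k,v_k,w_k)$. This gives (2) with $\gamma=C_3G$, independently of $T$. Let $T\to\infty$. ∎

### A.2 Proof of Theorem 2

Let $B$ bound the states and inputs of $\pi$. Its measurements are then bounded by $B'=\operatorname{Lip}(H)B+\bar w$. Set
$$\bar v=B+B'+1,\qquad h=M^{-2},\qquad G=M^5,\qquad\ell=1,\qquad K=N=M+R.$$
Take $R$ as in Theorem 1, with $C_2$ large enough that (5) holds and $\rho^R\le1/G$. For large $M$ we have $N\le2M$. Theorem 1 then gives the stated gain and context for any actor bounded by $\bar v$.

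*Step 1: a token actor that imitates $\pi$.* Count time from a clearing, so that $\zeta_0=0$, and let $|x_0|\le r_0$. For $k<M$, let $\tau_k$ report the cell of a cubic grid of side $h$ in observation space, translated by a vector $\sigma_k$. For now, the $\sigma_k$ are independent and uniform on one cell.

Let $\hat o_k=(\hat y_k,\hat\zeta_k)$ be the center of the cell containing $o_k$. Given $x_0$, the noise and the earlier translations, the error $\hat o_k-o_k$ is uniform on the centered cube of side $h$. It is therefore independent of those variables, and
$$\mathbb P\big(\mu_k(o_k)<t\big)\le Ct/h. \tag{7}$$

The actor connects the baseline to a simulated plant and gives the real plant to $\pi$. Starting from $\tilde x_0=0$, it computes
$$v^u_k=\pi_k(\hat y_0,\dots,\hat y_k),\qquad v^y_k=H(\tilde x_k)-\hat y_k,\qquad \tilde x_{k+1}=\Phi\big(\tilde x_k,\kappa(\hat\zeta_k,H(\tilde x_k))\big),$$
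and projects $v_k$ onto the ball of radius $\bar v$. For fixed translations, this is a token actor. It never receives more than $M$ tokens.

*Step 2: its cost when run on its own.* First omit the projection. The baseline receives $H(\tilde x_k)+O(h)$. Thus $(\tilde x,\zeta)$ solves the noise-free baseline loop from the origin, with offsets of size $O(h)$. By (4), $|\tilde x_k|+|\zeta_k|\le Ch$, and so $|u_k-v^u_k|\le Ch$. It follows that
$$x_{k+1}=\Phi(x_k,v_k^u)+d_k+\Delta_k,\qquad\hat y_k=H(x_k)+n_k+(\hat y_k-y_k),$$
where $|\Delta_k|\le Ch$ and $\Delta_k$ is determined before $d_k$ is drawn.

Hence $(x,\hat y,v^u)$ is a trajectory of $\pi$ under modified noise. Reveal the modified sensor and process noises in their time order. Given its predecessors, each has a law that is a mixture of translates of the true law by at most $Ch$. By Assumption 2, their joint law over $M$ steps is within $CMh$ of the true law in total variation.

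Except with probability $CMh$, we therefore have $|v^u_k|\le B$ and $|\hat y_k|\le B'$ for all $k<M$. On that event the projection is inactive, for large $M$. Since $c$ is Lipschitz, replacing $(\hat y_k,v_k^u)$ by $(y_k,u_k)$ changes it by at most $Ch$.

For the projected actor run as in (6), define
$$Z=\frac1M\sum_{k<M}c_k+\mathbf 1\Big\{\min_{k<M}\mu_k(o_k)<2N/G\Big\}\in[0,2].$$
The preceding bounds and (7) give, for every $|x_0|\le r_0$,
$$\mathbb EZ\le J_M(\pi)+CMh+C\,\frac{MN}{Gh}\le J_M(\pi)+\frac CM. \tag{8}$$

*Step 3: fixing the translations.* Let $\nu$ be the law of the plant state after $R$ steps of the baseline loop, started at $\xi=0$ with $v=0$. By Lemma 1, $\nu$ is supported in $\{|x|\le r_0\}$. Average (8) over $x_0\sim\nu$, and fix translations for which the averaged bound holds. This defines the deterministic credit policy $\pi'$.

By (4), the joint state under $\pi'$ is bounded by a constant, so $\pi'$ is a bounded policy. Compare the first $R$ steps of any period with the baseline trajectory from the origin under the same noise. At the clearing time, the two plant states differ by at most $C\rho^R$. Each equals the last process disturbance plus a variable independent of it. By Assumption 2, the law of the actual plant state is within $C/G$ of $\nu$ in total variation. So (8), with a larger $C$, holds in every period.

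If the indicator in $Z$ vanishes, Lemma 2 and induction on time show that no cut occurs and that $\pi'$ follows (6) for the remaining $M$ steps. Otherwise those steps cost at most $M$. In both cases they cost at most $MZ$. Therefore
$$J(\pi')\le\frac{R+MJ_M(\pi)+C}{R+M}\le J_M(\pi)+C\,\frac{\ln M}M.$$
Letting $M\to\infty$ proves the equality of the infima. ∎

### A.3 Proof of Theorem 3

Put $G=\gamma/C_3$, and take $R$ as in Theorem 1, with $C_2$ large enough for (5).

Divide a period into *runs*, each lasting from a restart until the next one. The first $R$ steps of a run cost at most $R$. If the run lasts longer, then $|\xi|\le r_0$ at the end of this wait, by Lemma 1. Condition on the past at that moment.

Let $\theta$ count the subsequent steps of the run, up to and including the first that acts with $b<1$, if there is one. Whether a step is counted is decided before its observation is read. So $\theta$ is a bounded stopping time of the kind in Assumption 3. During these $\theta$ steps, the states and measurements agree with those of (6) under the same noise. The inputs agree except possibly at the last step. The conditional expectation of $\sum(c_k-J_a)$ over these steps is thus at most $D+1$.

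Each remaining step of the run is entered with zero credit. It is an unfunded level-0 block and costs at most 1. Each run begins at the gate of an unfunded block of positive level. If $U$ is the number of unfunded blocks in the period, then
$$\mathbb E\sum_{\text{period}}(c_k-J_a)\le(R+D+1)\,\mathbb EU.$$

A cut requires a margin below $2^\ell N/G$, so $\mathbb E\chi\le\beta2^\ell N^2/G$. Lemma 2 yields
$$J(\pi')-J_a\le(R+D+1)\Big(\frac1N+\frac{2\beta\ell K2^\ell N}{G}\Big). \tag{9}$$

Choose $\ell=\big\lfloor\sqrt{\tfrac12\log_2G}\big\rfloor$ and $K=2^\ell$. Then $N=2^{\ell^2}\le\sqrt G<2^{2\ell+1}N$, and $N>R$ for large $G$. The right side of (9) is at most
$$2(R+D+1)(1+\beta\ell)\,4^\ell G^{-1/2}.$$
Finally, $4^\ell\le e^{1.2\sqrt{\ln G}}$, while $R$ and $\ell$ are $O(\ln G)$. This proves the cost bound. Theorem 1 gives the gain and the context. ∎

### A.4 Proof of Theorem 4

In both parts, costs are evaluated from $x_0=0$.

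**(a)** For $k\ge1$, the variables $y^1_k=d^1_{k-1}+n^1_k$ are i.i.d. Their density is symmetric and takes values in $[1,2]$ on $[-\frac14,\frac14]$. Also $y^2_k=u_{k-1}+\eta_k$, where the variables $\eta_k=d^2_{k-1}+n^2_k$ are independent of $(y^1_k)$ and satisfy $|\eta_k|\le\frac12$.

Regard the inputs as functions of $y_0$, $(y^1_k)$ and $(\eta_k)$. Applying (2) to a change in $n^1_j$ shows that every $u_t$ is $\gamma$-Lipschitz in every $y^1_j$.

Let $M=\lceil\sqrt\gamma\rceil$, and let $A$ be the event that the cost vanishes at all times $s,\dots,s+2M$. Zero cost at time $t$ forces $|u_t|\ge\frac34$, and hence $\operatorname{sgn}y^2_{t+1}=\operatorname{sgn}u_t$. On $A$, therefore,
$$\operatorname{sgn}u_t=\operatorname{sgn}u_s\prod_{s<j\le t}\operatorname{sgn}y^1_j,\qquad s\le t\le s+2M. \tag{10}$$

Put $I=[-\frac1{4M},\frac1{4M}]$. With probability at least $1-e^{-1/2}>\frac13$, some $j\in(s,s+M]$ has $y^1_j\in I$. Condition on the first such $j$ and on all the variables above except $y^1_j$. The conditional density of $y_j^1$ is symmetric and at least $M$ on $I$. There are two cases.

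- If $A$ fails throughout one open half of $I$, the conditional expected cost of the window is at least $\frac12$.
- Otherwise, (10) shows that each $u_t$ with $s+M<t\le s+2M$ takes both a value $\ge\frac34$ and a value $\le-\frac34$ on $I$. Thus $|u_t|<\frac34$ on a set of length at least $3/(2\gamma)$. The conditional expected cost is at least $3M^2/(2\gamma)\ge\frac12$.

Every window of $2M+1$ steps therefore has expected cost at least $\frac16$. Since $2M+1\le5\sqrt\gamma$, the claim follows.

**(b)** Under any policy, $|x^1_k|\le1$ and $|x^2_k|\le4$. Given the past, $y_k$ thus has density $1/100$ on $[-1,1]^2$. The window $Y=(y_{k-L},\dots,y_k)$ has density $100^{-(L+1)}$ on $[-1,1]^{2(L+1)}$. Put
$$\varepsilon=2^{-4(L+1)-1},\qquad e=\big((0,2^L),\dots,(0,2),(0,1)\big),\qquad\epsilon_L=100^{-(L+1)}\varepsilon^2/72.$$
Let $\mathcal S$ be the set of windows with $y^2_k\in[-\frac23\varepsilon,-\frac13\varepsilon]$ and all other coordinates in $[-\frac12,\frac12]$. The sets $\mathcal S$ and $\mathcal S+\varepsilon e$ are disjoint, have volume $\varepsilon/3$, and lie in $[-1,1]^{2(L+1)}$.

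Call a time $k>L$ *good* if some $Y\in\mathcal S$ satisfies $\pi_k(Y)\le-\frac14$ and $\pi_k(Y+\varepsilon e)\ge\frac14$. If $k>L$ is not good, one member of each such pair has cost at least $\varepsilon/12$, so $\mathbb Ec_k\ge2\epsilon_L$.

Suppose that $J<\epsilon_L$. For large $T$, at least $T/2-(L+1)$ times below $T$ are good. Select at least $T/(2L+2)-1$ of them, spaced at least $L+1$ apart.

At a selected time, put $\psi(t)=\operatorname{sat}\pi_k(Y+te)$, with $Y$ as in the definition of a good time. By continuity,
$$\frac1\Delta\int_0^\varepsilon\big(\psi(t+\Delta)-\psi(t)\big)\,dt\;\longrightarrow\;\psi(\varepsilon)-\psi(0)\ge\tfrac12\qquad\text{as }\Delta\downarrow0.$$
So for every sufficiently small $\Delta>0$, some $t\in[0,\varepsilon]$ satisfies
$$\psi(t+\Delta)-\psi(t)\ge\frac{\Delta}{4\varepsilon}. \tag{11}$$

Now drive two trajectories, from $0$ and from $(0,\Delta_0)$, with a common deterministic disturbance. Write $\Delta_k$ for the second trajectory's $x^2_k$ minus the first's. Choose $d$ so that $x^1_k=1$ at the selected times and $x^1_k=0$ otherwise.

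At an unselected time, $\Delta_{k+1}=\Delta_k/2$. At a selected time, the two windows therefore differ by $\Delta_ke$, and $\Delta_k$ is fixed before the window begins. The selected windows are disjoint. We can thus choose the sensor noise so that the first trajectory's window is $Y+te$, with $t$ given by (11) for $\Delta=\Delta_k$. By (2), all $\Delta_k$ with $k\le T$ are small enough for this when $\Delta_0>0$ is small.

Each selected step then gives $\Delta_{k+1}\ge\Delta_k/(4\varepsilon)=\frac12\,2^{4(L+1)}\Delta_k$. Hence
$$\Delta_T\ge2^{T-4(L+1)}\Delta_0,$$
which contradicts (2) for large $T$. ∎

### A.5 Proof of Lemma 1

Clearing does not increase distances, and it occurs at most $1+(k-s)/N$ times in $(s,k]$. Apply Assumption 1 between clearings. For common inputs, this gives
$$|\delta\xi_k|\le C_0^{2+(k-s)/N}\rho^{2(k-s)}|\delta\xi_s|\le C_0^2\rho^{k-s}|\delta\xi_s|.$$
The final bound also holds without clearing.

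For different inputs, change one input sequence into the other one time at a time. The change at time $j$ moves $\xi_{j+1}$ by at most $C(|\delta v_j|+|\delta w_j|)$, and the two solutions share their inputs afterwards. Summing these effects gives (4).

For the last claim, compare with the zero solution:
$$|\xi_k|\le C_1\rho^R\Big(r_0+\frac{\bar v}{1-\rho}\Big)+\frac{C_1\bar w}{1-\rho}\le r_*\le r_0.\qquad∎$$

### A.6 Proof of Lemma 2

A gate maps $b$ to $|b-S_j|\le\max\{b,S_j\}$, and a step never increases $b$. So $b\le S_\ell=2^\ell N$ throughout.

Since $S_j=K\cdot2S_{j-1}$, induction on $j$ gives three facts about a level-$j$ block entered with credit $b$.

1. It is left with credit at most $(b-2S_j)_+$. Indeed, for $j\ge1$ its sub-blocks leave at most $(|b-S_j|-S_j)_+=(b-2S_j)_+$.
2. If $b\ge2S_j$, then until a cut occurs there is no restart, and all its sub-blocks, at every level, are funded. Without a cut, it leaves exactly $b-2S_j$.
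3. If $b=0$ and $j\ge1$, its gate restarts with credit $S_j$. Until a cut occurs, all its proper sub-blocks are funded.

Facts 1 and 3 with $j=\ell$ give all remaining claims except the count.

Call a level-$j$ block *partial* if it is entered with $0<b<2S_j$. By Fact 1, it is left with zero credit. The rest of the period is a concatenation of complete blocks, namely the later siblings of this block and of its ancestors. By Fact 1, each of them is entered with zero credit. By Fact 3, no further partial block is entered until a new cut occurs. Likewise, a cut precedes the first partial block of the period.

Each level therefore has at most $\chi$ partial blocks. It also has at most $\chi$ blocks that contain a cut. By Facts 2 and 3, the parent of any unfunded block below the top level is of one of these two kinds. There are at most $2\ell\chi$ such parents, each with $K$ children. Adding the top block gives $1+2K\ell\chi$. ∎

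### A.7 Proof of Lemma 3

Define
$$\operatorname{dist}\big((m,b),(m',b')\big)=\begin{cases}|b-b'|,&m=m',\\ b+b',&m\ne m'.\end{cases}$$
In all cases $|b-b'|\le\operatorname{dist}\le b+b'$. When the two copies act, $|\delta v|\le\bar v\operatorname{dist}$.

*Payments and gates do not increase* $\operatorname{dist}$. This is immediate for a payment, and for a gate at which neither copy restarts. If both restart, the new distance is $|b-b'|$. If $b\ge S>b'$, it is at most $(b-S)+(S-b')=b-b'$.

*After a read, the distance is at most the larger of its previous value and $G|\delta o_k|$.* There are four cases.

- If the strings were different, the claim holds because neither credit increases.
- If they were equal and a blank is appended, the distance is unchanged.
- If they were equal and the new tokens agree, use $|\mu_i(o)-\mu_i(o')|\le|o-o'|$ and the fact that a minimum is 1-Lipschitz in the maximum norm.
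- If they were equal and the new tokens differ, the open balls of radii $\mu_i(o)$ and $\mu_i(o')$ about $o$ and $o'$ are disjoint. The new credits therefore sum to at most $G|o-o'|$.

By Lemma 2, $\operatorname{dist}=0$ at the start of each period. This proves (i).

Under the hypothesis of (ii), $\operatorname{dist}<1$ up to time $T$. If both copies act with credit at least 1, their strings must agree, and $\delta v=0$. So at time $t_i$ one credit is below 1 and the other is below 2. Both are zero after the payment.

The credits remain zero until the next gate. There both copies restart in the same state, and they read no observation for at least $R$ steps. Hence $\operatorname{dist}=0$ throughout the steps $t_i+1,\dots,t_i+R$.

It follows that the distance at time $t_i$ is at most $G\max|\delta o_s|$, where $s$ ranges over the times in $(t_{i-1}+R,\,t_i]$ that lie in the same period as $t_i$. Take $s_i$ to be a maximizer. ∎
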